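# STRONG CONVERGENCE OF A NORM-FREE METHOD FOR LINEAR SPLIT VARIATIONAL INCLUSIONS DEPENDS ON THE OPERATOR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Xiong, Ma and Zhang for the split variational inclusion problem uses non-increasing self-adaptive step-sizes $\tau_n\downarrow\tau>0$ in order to avoid the norm of the linear operator $A$. After correcting a degenerate case of its step-size rule, we prove that it converges strongly on all linear problems with a given value of $\|A\|$ if and only if $\tau_1\|A\|^2\le1$. For odd maximal monotone operators, we prove strong convergence whenever $\sum_n\big(1+\sum_{j\le n}(\tau_j-\tau)\big)^{-2}=\infty$. The same holds for the iteration of Byrne, Censor, Gibali and Reich with non-increasing step-sizes. For that iteration, under a regularity assumption on the step-sizes, the condition is also necessary for strong convergence on all linear problems. Applications are given to split minimization with even functions and to split feasibility with symmetric sets.

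**Keywords.** Split variational inclusion problem; Self-adaptive step-size; Linear and odd monotone operators; Strong convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split variational inclusion problem (SVIP) of Moudafi [1] asks for
$$x^*\in H_1\quad\text{with}\quad 0\in B_1x^*\ \text{ and }\ 0\in B_2Ax^*.\tag{1.1}$$
Fix $\beta>0$, and put $J_i=(I+\beta B_i)^{-1}$ and $F=A^*(I-J_2)A$. In 2012, Byrne, Censor, Gibali and Reich [2] studied the iteration
$$x_{n+1}=J_1(x_n-\tau_nFx_n)\tag{1.2}$$
with a constant step-size in $(0,2/\|A\|^2)$. It converges weakly whenever (1.1) is solvable. By a theorem of Baillon, Bruck and Reich [3], it converges strongly if $B_1$ and $B_2$ are odd, and in particular if they are linear. Without symmetry, strong convergence can fail; see [4, 5, 6].

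Since $\|A\|$ is often unavailable, much later work replaces the constant step-size by a self-adaptive one; see, e.g., [7]. In 2021, Xiong, Ma and Zhang [8] combined a projection and contraction step (cf. [9]) with the rule
$$\tau_{n+1}=\min\Big\{\tau_n,\ \frac{\mu\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\},\qquad y_n=J_1(x_n-\tau_nFx_n)\tag{1.3}$$
(cf. [10]), and obtained weak convergence for an arbitrary $\tau_1>0$. These step-sizes decrease to a positive limit, so one expects the method to behave eventually like a constant-step method. We ask whether it keeps the strong convergence that constant step-sizes provide. Our answers are as follows.

(a) The algorithm of [8] converges strongly on all linear problems with a given $\|A\|$ **if and only if $\tau_1\|A\|^2\le1$** (Theorems 3.6 and 3.7). Above this threshold it can fail with bounded operators, a unique solution, and $A$ a multiple of the identity. Thus a guarantee of strong convergence still requires a bound for $\|A\|$.

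(b) For odd operators and $\tau_n\downarrow\tau>0$, both methods converge strongly if
$$\sum_{n=1}^\infty\frac1{S_n^2}=\infty,\qquad S_n:=1+\sum_{j=1}^n(\tau_j-\tau),\tag{1.4}$$
where $\tau_1\|A\|^2<2$ is assumed for (1.2) (Theorem 3.3). For (1.2) with regularly decreasing step-sizes, (1.4) is also necessary for strong convergence on all linear problems (Theorem 3.5). For $\tau_n=\tau+n^{-p}$, the condition reads $p\ge1/2$.

(c) If (1.3) is replaced by a halving rule, the algorithm converges strongly for all odd operators and every $\tau_1$ (Corollary 3.4). For subdifferentials of even convex functions, no modification is needed (Section 4).

The closest earlier results concern products of linear contractions. Bauschke and Gao [11] allowed variable relaxation of a single linear operator in the theorem of [3], so their factors commute. Sakai [12] proved strong convergence for quasi-periodic products of orthogonal projections, and Ando, Miyamoto and Ozawa [13] proved it for decreasing sequences of positive contractions. Their factors are self-adjoint. The factors in (1.2) need have neither property.

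Products of three orthogonal projections can fail to converge strongly by work of Paszkiewicz, Kopecká and Müller; see [14]. From that construction we take the idea of following quarter circles between successive orthonormal vectors. There the order of the factors is chosen freely. Here the factors change very little, and the algorithm itself must select them. We also use the comparison of an orbit with its shifted reflection from [3], and arguments going back to Bruck [15] and Jones [16].

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The letters $c,C$ denote positive constants that may change from line to line. We repeatedly use the fact that
$$x_n\rightharpoonup\bar x\ \text{ and }\ \lim\|x_n\|\le\|\bar x\|\quad\Longrightarrow\quad x_n\to\bar x.\tag{2.1}$$

**Definition 2.1.** An operator $B:H\to2^H$ is *odd* if $B(-x)=-Bx$ for all $x$, and *linear* if its graph is a linear subspace. Problem (1.1) is odd, or linear, if both $B_1$ and $B_2$ are. A mapping $G$ is *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$ for all $x,y$.

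**Lemma 2.2.** [17] *A mapping $J:H\to H$ is the resolvent of a maximal monotone operator if and only if $J$, or equivalently $I-J$, is firmly nonexpansive. The graph of a maximal monotone operator is sequentially closed in the weak–strong topology.*

With $L:=\|A\|^2$, it follows that
$$L\langle Fx-Fy,x-y\rangle\ge L\|(I-J_2)Ax-(I-J_2)Ay\|^2\ge\|Fx-Fy\|^2.\tag{2.2}$$
Resolvents of odd operators are odd, so $0$ solves every odd problem.

**Lemma 2.3.** *Suppose that $\langle U_i,X_j\rangle+\langle U_j,X_i\rangle=0$ for all $i,j$ in some index set. Then there is a linear firmly nonexpansive $J$ with $J(X_i+U_i)=X_i$ for all $i$.*

*Proof.* The families $X_i+U_i$ and $X_i-U_i$ have the same Gram matrix. Hence $X_i+U_i\mapsto X_i-U_i$ defines an isometry on the closed span of the first family. Extend it by zero on the orthogonal complement to a linear contraction $R$, and take $J=(I+R)/2$. □

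**Lemma 2.4.** *If $G$ is firmly nonexpansive and $0<\lambda\le1$, then, for all $x,X,Y$,*
$$\|(x-\lambda Gx)-(X-\lambda GY)\|^2\le\|x-X\|^2+\|X-Y\|^2.$$

*Proof.* With $r=\|Gx-GY\|$, the left side is at most $\|x-X\|^2-\lambda(2-\lambda)r^2+2\lambda r\|X-Y\|$. Maximize over $r$. □

**Lemma 2.5.** *Let $\delta:[0,\infty)\to[0,\infty)$ be non-increasing, let $S(h)=1+\int_0^h\delta$, and suppose that $\int_0^\infty S^{-2}=\infty$. Then, for every non-negative $\varepsilon\in L^2(0,\infty)$,*
$$\liminf_{h\to\infty}\mathcal I(h)=0,\qquad \mathcal I(h):=\int_h^\infty\big(\delta(s-h)-\delta(s)\big)\varepsilon(s)\,ds.$$

*Proof.* Let $Z=\int_0^MS^{-2}$. By Fubini's theorem, $\int_0^M\mathcal IS^{-2}=\int_0^\infty\varepsilon(R_1+R_2)$. Here $R_1(s)$ and $R_2(s)$ are the integrals of $(\delta(s-h)-\delta(s))S(h)^{-2}$ over those $h\le M$ with $s/2\le h\le s$ and with $h<s/2$, respectively.

We have $R_1(s)\le1/S(s/2)$, and $R_1(s)=0$ for $s>2M$. Thus $\|R_1\|_2^2\le2Z$. For $h\le h'$,
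$$\int_{2h'}^\infty(\delta(s-h)-\delta(s))(\delta(s-h')-\delta(s))\,ds\le\delta(h')\int_{2h'-h}^{2h'}\delta\le h\,\delta(h')^2\le\frac{hS(h')^2}{h'^2}.$$
Therefore $\|R_2\|_2^2\le2\int_0^MS(h)^{-2}h\int_h^\infty h'^{-2}\,dh'\,dh=2Z$. It follows that $Z^{-1}\int_0^M\mathcal IS^{-2}\le3\|\varepsilon\|_2Z^{-1/2}$. Since $Z\to\infty$ as $M\to\infty$, the lemma follows. □

## 3. Main Results

Throughout this section, the solution set $\Omega$ of (1.1) is nonempty. The algorithm of [8] is the following.

**Algorithm 3.1.** *Choose $\tau_1>0$, $\mu\in(0,1)$, $\alpha\in(1,2)$, numbers $\alpha_n\ge0$ with $\sup\alpha_n<1$, and $x_1\in H_1$.*

**Step 1.** *Compute $y_n=J_1(x_n-\tau_nFx_n)$, $w_n=x_n-y_n$ and $d_n=w_n-\tau_n(Fx_n-Fy_n)$.*

**Step 2.** *Put $\eta_n=\langle w_n,d_n\rangle/\|d_n\|^2$. If $d_n=0$, the value is immaterial, and we put $\eta_n=1$.*

**Step 3.** *Put $x_{n+1}=x_n-t_nd_n$, where $t_n=\alpha(1-\alpha_n)\eta_n$. Define $\tau_{n+1}$ by (1.3) if $Fx_n\ne Fy_n$, and put $\tau_{n+1}=\tau_n$ otherwise.*

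In [8], the last case distinction is made according to whether $d_n\neq0$. That version can stall outside $\Omega$: take $H_1=H_2=\mathbb R$, $A=J_1=I$, $J_2=0$ and $\tau_1=1$. We have made this one correction. The two versions coincide on the example in Theorem 3.7.

By a *run* we mean a sequence $\{x_n\}$ of either of the following kinds, with $0<\inf\tau_n\le\sup\tau_n<\infty$:

(i) it satisfies (1.2), with $L\sup\tau_n<2$;

(ii) it satisfies Algorithm 3.1, possibly with another step-size rule, and there is $\mu'<1$ such that $\tau_n\|Fx_n-Fy_n\|\le\mu'\|w_n\|$ for all large $n$.

Algorithm 3.1 generates a run. Indeed, $F$ is $L$-Lipschitz, so $\tau_n$ decreases to a positive limit, and $\tau_n\|Fx_n-Fy_n\|\le\mu(\tau_n/\tau_{n+1})\|w_n\|$. The next lemma is essentially contained in [2, 8].

**Lemma 3.2.** *Every run converges weakly to some $\bar x\in\Omega$, and $\lim\|x_n-x^*\|$ exists for each $x^*\in\Omega$. For all large $n$,*
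$$x_{n+1}=x_n-t_n(u_n+\tau_nv_n),\qquad u_n\in\beta B_1y_n,\quad v_n=Fp_n,\quad p_n\in\{x_n,y_n\},$$
*where $c\le t_n\le C$ and $\varepsilon_n:=\|x_n-y_n\|+\|u_n\|+\|v_n\|$ is square summable.*

*Proof.* Put $u_n=x_n-\tau_nFx_n-y_n$. Take $p_n=x_n$ and $t_n=1$ in case (i), and $p_n=y_n$ in case (ii). Let $r_n=(I-J_2)Ap_n$. Then $\langle u_n,y_n-x^*\rangle\ge0$, $\langle v_n,p_n-x^*\rangle\ge\|r_n\|^2$ and $\|v_n\|^2\le L\|r_n\|^2$. In case (i), expansion gives
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\|u_n\|^2-\tau_n(2-\tau_nL)\|r_n\|^2.$$
In case (ii), for large $n$, we have $\langle w_n,d_n\rangle\ge(1-\mu')\|w_n\|^2$ and $(1-\mu')\|w_n\|\le\|d_n\|\le2\|w_n\|$. Hence $c\le\eta_n\le C$, and
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-t_n(2-\alpha)\eta_n\|d_n\|^2-2t_n\tau_n\|r_n\|^2.$$
In both cases $\|r_n\|$ and $\varepsilon_n$ are square summable. By Lemma 2.2, all weak cluster points lie in $\Omega$. Opial's lemma gives weak convergence. □

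**Theorem 3.3.** *Let (1.1) be odd. If the step-sizes of a run are non-increasing and satisfy (1.4), then the run converges strongly to a point of $\Omega$.*

*Proof.* Discard finitely many terms so that the representation in Lemma 3.2 holds for all $n$. Put $s_1=0$ and $s_{n+1}=s_n+t_n$. Let $x(s)$ be the piecewise affine curve with $x(s_n)=x_n$. On $[s_n,s_{n+1})$, let $y,p,u,v,\varepsilon,\delta$ take the values $y_n,p_n,u_n,v_n,\varepsilon_n,\tau_n-\tau$. Since $c\le t_n\le C$, the hypotheses of Lemma 2.5 hold. Let $\rho=\lim\|x_n\|$.

Fix $h>0$, let a tilde denote evaluation at $s+h$, and put $f=\|x+\tilde x\|^2$. Almost everywhere,
$$\tfrac12f'=-\langle x+\tilde x,u+\tilde u\rangle-(\tau+\delta)\langle x+\tilde x,v+\tilde v\rangle+(\delta-\tilde\delta)\langle x+\tilde x,\tilde v\rangle.$$
Oddness and monotonicity give $\langle y+\tilde y,u+\tilde u\rangle\ge0$ and $\langle p+\tilde p,v+\tilde v\rangle\ge0$. Also, $\|x-y\|+\|x-p\|\le C\varepsilon$. Hence
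$$f'\le C(\varepsilon^2+\tilde\varepsilon^2)+C(\delta-\tilde\delta)\tilde\varepsilon,$$
with $C$ independent of $h$. As $s\to\infty$, we have $x-\tilde x\to0$, so $f\to4\rho^2$. Integration yields
$$4\rho^2\le\|x(s)+x(s+h)\|^2+C\int_s^\infty\varepsilon^2+C\mathcal I(h).$$
Let $h\to\infty$ along a sequence with $\mathcal I(h)\to0$, and then let $s\to\infty$. We obtain $4\rho^2\le2\rho^2+2\|\bar x\|^2$, and (2.1) applies. □

**Corollary 3.4.** *Replace the step-size rule of Algorithm 3.1 by the following: $\tau_{n+1}=\tau_n/2$ if $\tau_n\|Fx_n-Fy_n\|>\mu\|w_n\|$, and $\tau_{n+1}=\tau_n$ otherwise. Then $\{x_n\}$ converges strongly for every odd problem and every $\tau_1>0$.*

*Proof.* Halving requires $\tau_nL>\mu$, so it occurs finitely often. Thus $\{x_n\}$ is a run and $\{S_n\}$ is bounded. □

Call a non-increasing sequence $\tau_n\to\tau>0$ *regular* if $g_n:=\tau_n-\tau_{n+1}$ is eventually positive and $n(g_n/g_{n+1}-1)$ has a finite limit.

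**Theorem 3.5.** *Let $\{\tau_n\}$ be regular. Then (1.2) converges strongly for every linear problem with $\tau_1\|A\|^2<2$ and every starting point if and only if (1.4) holds.*

*Proof.* Sufficiency is contained in Theorem 3.3. Suppose that (1.4) fails. We construct a counterexample in three steps.

**Step 1.** *Interpolation of the step-sizes.* The sequence $g_n$ is regularly varying, say of index $-r$. If $r>3/2$, then $S_n=O(\sqrt n)$, which is excluded. If $r=3/2$, then $S_n\sim4n^2g_n$ by Karamata's theorem [18]. In this case, and trivially if $r<3/2$,
$$\sum_{n\ge n_0}(n^2g_n)^{-2}<\infty\tag{3.1}$$
for a large $n_0$. Interpolate $g_n$ piecewise affinely on $[n_0,\infty)$, and extend it as a constant to $(0,n_0]$. The resulting function satisfies $t|g'(t)|\le(\kappa-1)g(t)$ for some $\kappa>1$. Put $\tau(t)=\tau+\int_t^\infty g$. Then $\tau(n)=\tau_n-g_n/2$ for $n\ge n_0$.

**Step 2.** *A non-convergent curve.* Let $\lambda=2+5\kappa$, and let $H$ be the Sobolev space $H^2(\mathbb R)$ with
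$$\|f\|^2=\frac1{4\lambda^3}\int\big(\lambda^4f^2+2\lambda^2f'^2+f''^2\big).$$
The Fourier transform of $k(\sigma)=(1+\lambda|\sigma|)e^{-\lambda|\sigma|}$ is $4\lambda^3/(\lambda^2+\xi^2)^2$. So the unit vectors $X(t)=k(\cdot-\log t)$, $t>0$, satisfy $\langle f,X(t)\rangle=f(\log t)$. Their span is dense, and $X(t)\rightharpoonup0$ as $t\to\infty$. Define functions $V(t)$ and $U(t)$ by
$$V(t)(\log s)=k'\Big(\log\frac st\Big)\frac{1/t-1/s}{\tau(t)-\tau(s)},\qquad U(t)=-X'(t)-\tau(t)V(t),$$
with $V(t)(\log t)=0$.

To estimate $V(t)$, put $G(y)=e^yg(te^y)/g(t)$, $q(\sigma)=\int_0^1G(\theta\sigma)\,d\theta$ and $\varphi(\sigma)=e^{-\lambda|\sigma|}(1-e^{-\sigma})$. Then
$$V(t)(\sigma+\log t)=-\frac{\lambda^2}{t^2g(t)}\,\frac{\varphi(\sigma)}{q(\sigma)}.$$
We have $G(0)=1$, $|G'|\le\kappa G$ and $\sigma q''=G'-2q'$. Hence $1/q$, $|q'|$ and $|\sigma q''|$ are at most $Ce^{\kappa|\sigma|}$, uniformly in $t$. Moreover, $\varphi$ is $C^1$, and $|\varphi/\sigma|$, $|\varphi'|$ and $|\varphi''|$ are at most $Ce^{-(\lambda-1)|\sigma|}$. Therefore $\varphi/q$ is $C^1$, and it and its first two weak derivatives are bounded by $Ce^{-|\sigma|}$. Thus
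$$\|V(t)\|\le C/(t^2g(t)).$$

Since $\|X'(t)\|\le C/t$, (3.1) shows that $\zeta_n:=\|U(n)\|+\|V(n)\|$ is square summable. Since $k'$ is odd, the definitions give, for all $s,t>0$,
$$\langle V(t),X(s)\rangle+\langle V(s),X(t)\rangle=0,\qquad\langle U(t),X(s)\rangle+\langle U(s),X(t)\rangle=0.$$
Finally, $k'''$ has bounded variation, so $\|k'(\cdot-\sigma)-k'\|\le C|\sigma|^{1/2}$. Hence $X(n+1)-X(n)-X'(n)=O(n^{-3/2})$, and
$$X(n+1)=X(n)-\tau_nV(n)-U(n)+e_n,\qquad\sum\|e_n\|<\infty.$$

**Step 3.** *The operators.* Take $H_1=H_2=H$ and $A=aI$ with $\tau_1a^2=1/2$. By Lemmas 2.2 and 2.3, there are linear resolvents with
$$J_1(X(t)+U(t))=X(t),\qquad J_2(X(t)+a^{-2}V(t))=X(t)\qquad(t>0).$$
Apply Lemma 2.4 first to $I-J_2$ with parameter $\tau_na^2$, and then to $I-J_1$ with parameter $1$. For $\rho_n=\|x_n-X(n)\|$ we get $\rho_{n+1}\le(\rho_n^2+C\zeta_n^2)^{1/2}+\|e_n\|$. By induction,
$$\sup_{n\ge m}\rho_n\le\rho_m+\Big(C\sum_{n\ge m}\zeta_n^2\Big)^{1/2}+\sum_{n\ge m}\|e_n\|.$$
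Choose $m$ so that the last two terms total less than $1/8$. The operator $J_1$ has dense range, and each $I-\tau_nF$ is invertible. So $x_1$ can be chosen with $\rho_m<1/8$. Then $\|x_n\|\ge3/4$ for $n\ge m$, whereas the weak limit of $\{x_n\}$ has norm at most $1/4$. □

For example, if $\tau_n=\tau+n^{-p}(\log n)^q$ for large $n$, with $p>0$, then (1.4) holds exactly when $p>1/2$, or $p=1/2$ and $q\le1/2$. We do not claim that (1.4) is necessary for irregular sequences.

We now turn to the step-sizes selected by Algorithm 3.1 itself.

**Theorem 3.6.** *If (1.1) is linear and $\tau_1\|A\|^2\le1$, then Algorithm 3.1 converges strongly to a point of $\Omega$.*

*Proof.* By Theorem 3.3, we may assume that the step-size changes infinitely often. After the first change, $\tau_nL\le\vartheta<1$, and we consider only such indices. For a step-size $\sigma$ in this range, put
$$W=I-J_1(I-\sigma F),\qquad D=(I-\sigma F)W.\tag{3.2}$$
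For $\sigma=\tau_n$, we have $w_n=Wx_n$ and $d_n=Dx_n$. All constants below are uniform in $\sigma$. The proof has four steps.

**Step 1.** *Quadratic estimates.* Let $|p|=\langle Fp,p\rangle^{1/2}$. By (2.2), this is a seminorm with $\|Fp\|\le\sqrt L|p|\le L\|p\|$. Write $w=Wp$, and define
$$Q(p)=\langle w,Dp\rangle-\|Dp\|^2=\sigma|w|^2-\sigma^2\|Fw\|^2.$$
Then $\sigma(1-\vartheta)|w|^2\le Q(p)\le\sigma|w|^2$, so $\sqrt Q$ is a seminorm. From $Dp=w-\sigma Fw$ we also get
$$(1-\vartheta)\|w\|\le\|Dp\|\le\|w\|,\qquad(1-\vartheta)|w|\le|Dp|.$$
With $y=p-w$, we have $Dp\in\beta B_1y+\sigma Fy$. Therefore
$$\langle Dp,p\rangle\ge\|Dp\|^2+Q(p)+\sigma|y|^2.\tag{3.3}$$
In particular, $|p|^2\le C\langle Dp,p\rangle$. Put $e(p)=\|Fp\|+\|p-J_1p\|$. Since $p-J_1p=w-\sigma J_1Fp$, we obtain
$$e(p)^2\le C\langle Dp,p\rangle,\qquad Q(p)\le C|Dp|^2\le C\langle D^2p,Dp\rangle.\tag{3.4}$$
If $D'$ corresponds to another step-size $\sigma'$, then (3.2) gives
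$$\|Dp\|\le Ce(p),\qquad\|(D-D')p\|\le C|\sigma-\sigma'|\,e(p).\tag{3.5}$$

**Step 2.** *Decreasing quantities.* Call $n$ *special* if $t_n>1+\alpha/2$ or $\tau_{n+1}<\tau_n$. We always have
$$(t_n-\alpha)\|d_n\|^2\le\alpha Q(x_n),\tag{3.6}$$
and $\tau_{n+1}<\tau_n$ implies $\tau_n\|Fw_n\|>\mu\|w_n\|$. Hence $Q(x_n)\ge c\|d_n\|^2$ at every special index.

For $K>0$, let $R=(I+KD)^{-1}$ and $G=I-R=KDR$. These operators commute with $D$ and have norm at most $1$. Since $x-G^jx=R\sum_{i<j}G^ix$, (3.4) gives
$$Q(x-G^jx)\le Cj^2K^{-1}\|Dx\|^2.$$
We can therefore fix $K$ so large that, at every special index,
$$Q(G^jx_n)\ge\tfrac\alpha2Q(x_n)\qquad(1\le j\le5).\tag{3.7}$$

Let $z=G^jx_n$ with $1\le j\le5$. By (3.3),
$$\|z-t_nDz\|^2\le\|z\|^2-t_n\big[(2-t_n)\|Dz\|^2+2Q(z)\big].$$
The bracket is at least $(1-\alpha/2)\|Dz\|^2$. This is clear if $t_n\le1+\alpha/2$. Otherwise it follows from (3.6), (3.7) and $\|Dz\|\le\|d_n\|$. Write $Z_j(x)=\|G^jx\|^2$, with $G$ formed from $\sigma=\tau_n$. Since $\|Gz\|\le K\|Dz\|$, we conclude that
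$$Z_j(x_{n+1})\le Z_j(x_n)-cZ_{j+1}(x_n)\qquad(1\le j\le5).\tag{3.8}$$
At a special index, (3.7) also gives
$$Z_2(x_n)\ge Z_5(x_n)\ge c\|d_n\|^2\ge c'Z_1(x_n).\tag{3.9}$$

**Step 3.** *We show that $\liminf_m m\,e(x_m)=0$.* Let $n_1<n_2<\cdots$ be the indices with $\tau_{n+1}<\tau_n$, let $\Delta_k$ be the decrease at $n_k$, and put $T_k=n_k-n_{k-1}$. The step-size is constant on $(n_{k-1},n_k]$. Denote the corresponding operators by $D_k,R_k,G_k$, and put $a_k=\|G_kx_{n_{k-1}+1}\|$.

On this interval, (3.8) gives $Z_j(x_n)\ge c\sum_{i=n}^{n_k}Z_{j+1}(x_i)$, and $Z_5(x_n)$ is non-increasing. Iterating four times, we get $a_k^2\ge cT_k^4Z_5(x_{n_k})$. By (3.4) and (3.9),
$$T_k\,e(x_{n_k})\le CT_k\|d_{n_k}\|^{1/2}\le C\sqrt{a_k}.\tag{3.10}$$

By (3.8) and (3.9), there is $q\in(0,1)$ with $\|G_kx_{n_k+1}\|\le qa_k$. Moreover, $G_{k+1}-G_k=KR_{k+1}(D_{k+1}-D_k)R_k$, and $e(R_kx)^2\le C\|G_kx\|\|x\|$ by (3.4). So (3.5) gives $a_{k+1}\le qa_k+C\Delta_k\sqrt{a_k}$, and hence
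$$\sqrt{a_{k+1}}\le\sqrt q\sqrt{a_k}+C\Delta_k.$$
As $\sum\Delta_k<\infty$, we get $\sum\sqrt{a_k}<\infty$. The claim follows from (3.10), because $\sum T_k/n_k=\infty$.

**Step 4.** *Conclusion.* Let $\ell_j=\langle d_j,x_j\rangle\ge0$. The identity $2t_j\ell_j=\|x_j\|^2-\|x_{j+1}\|^2+t_j^2\|d_j\|^2$ shows that $\sum\ell_j<\infty$. Expanding $\langle D(x_j+x_m),x_j+x_m\rangle\ge0$ with $\sigma=\tau_j$ and using (3.5), we get $-\langle d_j,x_m\rangle\le\ell_j+Ce(x_m)$. Thus, for $m>n$,
$$\langle x_m-x_n,x_m\rangle\le C\sum_{j\ge n}\ell_j+Cm\,e(x_m).$$
Let $m\to\infty$ along a subsequence given by Step 3, and then let $n\to\infty$. This gives $\lim\|x_n\|^2\le\|\bar x\|^2$, and (2.1) completes the proof. □

**Theorem 3.7.** *Fix $\beta$, $\mu$, $\alpha$, $\{\alpha_n\}$ and $\tau_1$, and let $a>0$ satisfy $\tau_1a^2>1$. There exist bounded linear monotone operators $B_1,B_2$ on $\ell^2$ and a point $x_1$ such that, with $A=aI$, we have $\Omega=\{0\}$ and Algorithm 3.1 satisfies $\|x_n\|\ge1/2$ for all $n$.*

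*Proof.* For $A=aI$ and linear $B_2$, we have $F=a^2(I-J_2)$. By scaling, assume that $\tau_1=1$ and $a>1$. We construct $E=I-J_1$ and $F$ so that $E$ and $F/a^2$ are linear, firmly nonexpansive and of norm less than $1$. Then $B_i=(J_i^{-1}-I)/\beta$ is bounded, linear and monotone. We keep the notation (3.2).

We first build a problem from a guess of the sequences $\tau_n$ and $\eta_n$. A fixed point argument then makes the guess correct. There are six steps.

**Step 1.** *The set of guesses.* Let $k_0$ be a large integer. Constants below are independent of $k_0$, $k$, $n$ and the guess, and $o(1)$ denotes a quantity that tends to $0$ uniformly as $k_0\to\infty$. For $k\ge k_0$, put
$$\theta_k=2^{-k},\qquad N_k=2^{k^2},\qquad M_k=N_k+4^k.$$
With $M_{k_0-1}:=1$, partition the positive integers into $I_k=[M_{k-1},N_k)$ and $K_k=[N_k,M_k)$. Let $\mathcal K$ be the set of pairs of sequences $(\tau_n),(\eta_n)$ satisfying $\tau_1=1$ and
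$$\tau_{n+1}=\tau_n\ \ (n\in I_k),\qquad\tau_{N_k}-k\theta_k\le\tau_{n+1}\le\tau_n\ \ (n\in K_k),\qquad\tfrac12\le\eta_n\le\tfrac{2+\alpha}{2\alpha}.$$
This set is convex and compact in the product topology. For an element of $\mathcal K$, put $\sigma_k=\tau_{N_k}$ and $t_n=\alpha(1-\alpha_n)\eta_n$. Then $\tau_n=1+o(1)$ and $c\le t_n\le1+\alpha/2$.

The space will be an orthogonal sum of blocks of three kinds, each invariant under $E$ and $F$. Once these and $x_1$ are specified, we put $w_n=Wx_n$, $d_n=Dx_n$ and $x_{n+1}=x_n-t_nd_n$, with $\sigma=\tau_n$ in (3.2).

**Step 2.** *The main block.* This block will carry the non-convergent part of the sequence. It has an orthonormal basis $(e_k)_{k\ge k_0}$ and initial vector $e_{k_0}$. Put
$$\omega_k=\frac{\pi}{2\sum_{n\in I_k}t_n},\qquad\epsilon_k=\frac{\omega_k}{\max\{\sigma_k-\sigma_{k+1},\theta_k\}}\le\frac{C2^k}{N_k},\qquad\gamma_k=\frac{\theta_k}{N_k}.$$
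Let $\Gamma e_k=\gamma_ke_k$. Let $Z_ke_k=-e_{k+1}$ and $Z_ke_{k+1}=e_k$, with $Z_k$ vanishing on the other basis vectors. Define
$$F=\Gamma+\sum_k\epsilon_kZ_k,\qquad E=\Gamma-\sum_k\epsilon_k\sigma_{k+1}Z_k.$$
Then
$$D=(1+\tau_n)\Gamma+\sum_j\epsilon_j(\tau_n-\sigma_{j+1})Z_j+R,\tag{3.11}$$
where $R=-\tau_n(EF+FE)-\tau_n^2(F^2-FEF)$.

Since $\gamma_k^2+\epsilon_{k-1}^2+\epsilon_k^2=o(1)\gamma_k$ (with $\epsilon_{k_0-1}=0$), each $G\in\{E,F,E^*,F^*\}$ satisfies $\|Gz\|^2\le o(1)\langle\Gamma z,z\rangle$. Hence $E$ and $F$ are firmly nonexpansive of norm $o(1)$, and
$$\|z-t_nDz\|^2\le\|z\|^2-t_n\langle\Gamma z,z\rangle.\tag{3.12}$$

Let $P_k$ be the projection onto the span of $\{e_j:j<k\}$. As $E$ and $F$ are tridiagonal,
$$\|E(I-P_k)\|+\|F(I-P_k)\|\le2^{Ck}N_k^{-1},\qquad\|R(I-P_k)\|\le2^{Ck}N_k^{-2}.\tag{3.13}$$
Write $x_n^0,w_n^0$ for the components in this block. For $n\in I_k$, the coefficient of $Z_{k-1}$ in (3.11) vanishes. So, for $k>k_0$, (3.12) and (3.13) give
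$$\|P_kx^0_{n+1}\|\le(1-c\gamma_{k-1})\|P_kx^0_n\|+2^{Ck}N_k^{-2}\qquad(n\in I_k).$$
Here $\gamma_{k-1}N_k=2^k$ and $|I_k|\ge N_k/2$. At each step in $K_k$, the quantity $\|P_kx_n^0\|$ increases by at most $2^{Ck}/N_k$. Since also $P_{k_0}=0$, we have for all $k\geq k_0$
$$\|w_n^0\|\le C\|P_kx_n^0\|+2^{Ck}/N_k\le2^{C'k}/N_k\qquad(N_k-1\le n\le M_k).\tag{3.14}$$

**Step 3.** *The auxiliary blocks.* The *rotation blocks* keep $\|w_n\|$ steady. For each $k$, take a copy of $\mathbb R^2=\mathbb C$ with initial vector $\theta_k$. On it let $F=0$, and let $E$ be multiplication by a number $\zeta_k$ with $\operatorname{Re}\zeta_k=|\zeta_k|^2=1/N_k$. This $E$ is firmly nonexpansive. The norm $b_n$ of the part of $w_n$ in all the rotation blocks satisfies
$$b_n^2=\sum_k\frac{\theta_k^2}{N_k}\prod_{j<n}\Big(1-\frac{t_j(2-t_j)}{N_k}\Big).$$
Consequently $b_n\le1$, and
$$0\le b_n^2-b_{n+1}^2\le C/n^2,\qquad b_n^2\ge c\theta_k^2/N_k\quad(n\le M_k).\tag{3.15}$$

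The *trigger blocks* force the step-size to decrease. For each $k$, take $\mathbb R^2$ with orthonormal basis $f_1,f_2$, and let $Tf_1=f_2$, $Tf_2=0$. On it put
$$E=0,\qquad F=\lambda_k\big(I+\tfrac18\theta_kT\big),\qquad\lambda_k=\frac1{\sigma_k-\theta_k}.$$
Here $F=I+o(1)$. Since $a>1$, the operator $F/a^2$ is firmly nonexpansive, with norm bounded away from $1$. Put $s_n=\tau_n\lambda_k-1=o(1)$. On this block $D=\tau_nF(I-\tau_nF)$, so
$$I-t_nD=m_n(I+p_nT),\qquad m_n=1+t_ns_n(1+s_n),\qquad p_n=\tfrac18t_n\theta_k(1+o(1)).\tag{3.16}$$
These matrices are invertible. Choose the initial vector so that the component of $x_{N_k}$ in this block is $\frac\mu2b_{N_k}f_1$. If $h_{k,n}$ is the norm of the component of $x_n$, then
$$\big|\log(h_{k,n+1}/h_{k,n})-\log m_n\big|\le\tfrac14t_n\theta_k,\qquad\log m_n=t_ns_n(1+o(1)).\tag{3.17}$$
For $n\le N_k$ we have $s_n\ge\theta_k$, and therefore
$$h_{k,n}\le\tfrac\mu2\,b_n\,e^{-c\theta_k(N_k-n)}\qquad(n\le N_k).\tag{3.18}$$
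In particular, the initial vectors define a point $x_1$ of the orthogonal sum. On each block either $E$ or $F$ is injective, so $\Omega=\{0\}$.

**Step 4.** *The fixed point.* The operators $E,F$ and the point $x_1$ depend continuously, in norm, on the element of $\mathcal K$. Indeed, each entry depends continuously on finitely many coordinates, $\lambda_k$ converges uniformly on $\mathcal K$, and all other tails are uniformly small. The rotation blocks ensure that $w_n,d_n\ne0$, and the trigger blocks ensure that $Fw_n\ne0$. Put $r_n=\|Fw_n\|/\|w_n\|$.

Let $\eta_n'$ be the point of $[\frac12,\frac{2+\alpha}{2\alpha}]$ nearest to $\langle w_n,d_n\rangle/\|d_n\|^2$. Let $\tau_1'=1$, let $\tau'_{n+1}=\tau'_n$ for $n\in I_k$, and let
$$\tau'_{n+1}=\max\big\{\tau'_{N_k}-k\theta_k,\ \min\{\tau'_n,\mu/r_n\}\big\}\qquad(n\in K_k).$$
This defines a continuous self-map of $\mathcal K$. By the Schauder–Tychonoff theorem it has a fixed point, which we use from now on.

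**Step 5.** *The fixed point obeys Algorithm 3.1.* We prove the following by induction on $k$:

(A) $\tau_{n+1}=\min\{\tau_n,\mu/r_n\}$ and $\tau_nr_n\le(1+\mu)/2$ for $n\in I_k\cup K_k$;

(B) $\sigma_k-\sigma_{k+1}\ge\theta_k$;

(C) $h_{k,n}\le\exp\big(-\sqrt{\theta_k(n-N_k)}\big)$ for $n\ge M_k$.

Assume (C) for all $j<k$, and let $M_{k-1}\le n\le M_k$. For $j<k$ we have $\theta_j(n-N_j)\ge2^{k-1}$, and for $j>k$ we have $n\le N_j/2$. By (C), (3.18) and (3.15),
$$\sum_{j\ne k}h_{j,n}^2\le\theta_kb_n^2.\tag{3.19}$$
For $n\in I_k$, it follows from (3.18) that
$$\|\tau_nFw_n\|^2\le o(1)\|w_n^0\|^2+\big(\tfrac14\mu^2+o(1)\big)b_n^2\le\mu^2\|w_n\|^2.$$
This proves (A) on $I_k$.

Now let $N_k-1\le n\le M_k$. Abbreviate $\theta=\theta_k$, $\lambda=\lambda_k$, $b=b_{N_k}$ and $h_n=h_{k,n}$. By (3.14) and (3.15), $\|w_n^0\|^2\le\theta b^2$ and $b_n^2=b^2(1+O(\theta))$. Together with (3.19), this gives
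$$r_n^2=\lambda^2q_n+O(\theta),\qquad q_n:=\frac{(\tau_n\lambda h_n)^2}{(\tau_n\lambda h_n)^2+b^2}.\tag{3.20}$$
Since $s_n\le\lambda\theta$, (3.17) shows that $q_{n+1}\le q_n+C\theta$. If $\tau_n\le\sigma_k-2\theta$, then $s_n\le-\theta$, and (3.17) shows that $q_{n+1}\le q_n$.

Let $m$ be the last index in $[N_k,M_k]$ with $\tau_m>\sigma_k-2\theta$. For $N_k-1\le n<m$, we have $\mu/r_n\ge\tau_{n+1}>\sigma_k-2\theta$. After the index $m-1$, the sequence $q_n$ can increase at most twice. Thus (3.20) yields
$$r_n^2\le\mu^2/\sigma_k^2+C\theta\qquad(N_k-1\le n\le M_k).$$
Hence $\mu/r_n\ge\sigma_k-C\theta>\sigma_k-k\theta$, which proves (A) on $K_k$. It also follows that $q_n\le\mu^2+o(1)$. Since $\mu<1$,
$$h_n\le Cb\qquad(N_k\le n\le M_k).\tag{3.21}$$

By (3.16), for $n\ge N_k$ the component of $x_n$ in the $k$th trigger block is
$$\tfrac\mu2b\,\Pi_n(f_1+Y_nf_2),\qquad\Pi_n=\prod_{j=N_k}^{n-1}m_j,\qquad c\theta(n-N_k)\le Y_n\le C\theta(n-N_k).$$
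Let $n_*=N_k+\Lambda2^k$, where $\Lambda$ is an integer independent of $k_0$. For large $k_0$, we have $n_*\le M_k$. If $s_{n_*}\ge-\theta/\Lambda$, then $\Pi_{n_*}\ge e^{-4}$, since $s_n$ is non-increasing. This gives $h_{n_*}\ge c\Lambda b$, which contradicts (3.21) once $\Lambda$ is fixed large enough.

Therefore $s_n<-\theta/\Lambda$ for all $n\ge n_*$. In particular, $\sigma_{k+1}<1/\lambda=\sigma_k-\theta$, which is (B). Also, $\Pi_{n_*}\le C$ by (3.21), so
$$h_n\le C\big(1+\theta(n-N_k)\big)e^{-c\theta(n-N_k)}\qquad(n\ge n_*).$$
Since $\theta(n-N_k)\ge2^k$ for $n\ge M_k$, this implies (C) and closes the induction.

By (A), $\|d_n\|\ge c\|w_n\|$. On every block, one of $\tau_nF$ and $I-\tau_nF$ has norm $o(1)$. Consequently,
$$\langle w_n,d_n\rangle-\|d_n\|^2=\langle\tau_nFw_n,(I-\tau_nF)w_n\rangle=o(1)\|d_n\|^2.$$
So the truncation in the definition of $\eta'_n$ is inactive, and $\{x_n\}$ is exactly the sequence generated by Algorithm 3.1.

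**Step 6.** *Failure of strong convergence.* Define unit vectors in the main block by
$$X_n=\cos\phi_n\,e_k+\sin\phi_n\,e_{k+1},\quad\phi_n=\omega_k\sum_{j\in I_k,\ j<n}t_j\quad(n\in I_k),\qquad X_n=e_{k+1}\quad(n\in K_k).$$
For $n\in I_k$, the coefficients of $Z_{k-1}$ and $Z_k$ in (3.11) are $0$ and, by (B), $\omega_k$. Hence (3.13) gives
$$\|(I-t_nD)X_n-X_{n+1}\|\le\begin{cases}C(\gamma_k+\epsilon_{k+1})+2^{Ck}N_k^{-2},&n\in I_k,\\[2pt]2^{Ck}N_k^{-1},&n\in K_k.\end{cases}$$
These errors sum to at most $C2^{-k}$ over $I_k\cup K_k$. By (3.12), $\|x_n^0-X_n\|\le C2^{-k_0}$ for all $n$. For large $k_0$, we obtain $\|x_n\|\ge\|x_n^0\|\ge1/2$. □

**Remark 3.8.** For odd nonlinear problems, Algorithm 3.1 converges strongly when $\tau_1\|A\|^2\le\mu$, because the step-size is then constant. The range $\mu<\tau_1\|A\|^2\le1$ is settled above only for linear problems.

## 4. Applications

### 4.1. The split minimization problem

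Let $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. With $B_1=\partial f$ and $B_2=\partial g$, problem (1.1) asks for a minimizer $x^*$ of $f$ such that $Ax^*$ minimizes $g$. For even functions, neither threshold of Section 3 appears.

**Theorem 4.1.** *If $f$ and $g$ are even, then every run converges strongly to a solution. In particular, Algorithm 3.1 does so for every $\tau_1>0$.*

*Proof.* Put $\Phi=\beta(f-f(0))$ and
$$\Psi(x)=\min_z\big\{\beta(g(z)-g(0))+\tfrac12\|Ax-z\|^2\big\}.$$
Both functions are even, convex and non-negative, both vanish at $0$, and $\nabla\Psi=F$. In the notation of Lemma 3.2, let
$$\ell_n=\langle u_n,y_n\rangle+\langle v_n,p_n\rangle+\varepsilon_n^2.$$
Each summand is non-negative, and expanding $\|x_{n+1}\|^2$ shows that $\sum\ell_n<\infty$. Convexity and the Lipschitz continuity of $F$ give $\Phi(y_m)+\Psi(y_m)\le C\ell_m$. The subgradient inequalities at $y_j$ and $p_j$, evaluated at $-y_m$, give
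$$-\langle u_j,y_m\rangle\le\ell_j+\Phi(y_m),\qquad-\langle v_j,y_m\rangle\le\ell_j+\Psi(y_m).$$
Summing over $n\le j<m$, we get
$$\langle x_m-x_n,y_m\rangle\le C\sum_{j\ge n}\ell_j+Cm\ell_m.$$
Let $m\to\infty$ along a subsequence with $m\ell_m\to0$, and then let $n\to\infty$. We obtain $\lim\|x_n\|^2\le\|\bar x\|^2$, and (2.1) applies. □

### 4.2. The split feasibility problem

Let $C_i\subset H_i$ be nonempty, closed and convex. The split feasibility problem asks for $x^*\in C_1$ with $Ax^*\in C_2$. Taking $f$ and $g$ to be the indicator functions of these sets gives $J_i=P_{C_i}$, and Theorem 4.1 yields the following.

**Theorem 4.2.** *If $C_1=-C_1$ and $C_2=-C_2$, then, for every $\tau_1>0$, Algorithm 3.1 converges strongly to a solution of the split feasibility problem.*

## References

[1] A. Moudafi, Split monotone variational inclusions, J. Optim. Theory Appl. 150 (2011), 275–283.

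[2] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[3] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978), 1–9.

[4] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403–419.

[5] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35–61.

[6] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

[7] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012), 085004.

[8] J.F. Xiong, Z.L. Ma, L.S. Zhang, Convergence theorems for the split variational inclusion problem in Hilbert spaces, J. Nonlinear Funct. Anal. 2021 (2021), Article ID 40.

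[9] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[10] J. Yang, H. Liu, Strong convergence result for solving monotone variational inequalities in Hilbert space, Numer. Algorithms 80 (2019), 741–752.

[11] H.H. Bauschke, Y. Gao, On a result by Baillon, Bruck, and Reich, arXiv:2404.04402.

[12] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995), 109–120.

[13] H. Ando, Y. Miyamoto, N. Ozawa, Proof of the Paszkiewicz conjecture about a product of positive contractions, arXiv:2405.10770.

[14] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017), 271–286.

[15] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975), 15–26.

[16] L.K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. 15 (1987), 880–882.

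[17] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[18] N.H. Bingham, C.M. Goldie, J.L. Teugels, Regular Variation, Cambridge University Press, Cambridge, 1987.
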